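# Avalanche size sequences determine the coupling of nonresonant Eurich–Herrmann–Ernst networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recordings of neural avalanches often report when cells fired and how many, but not which ones. We ask how much of a network can be recovered from such data in the Eurich–Herrmann–Ernst model with arbitrary non-negative couplings. The observer sees the total number of spikes of a set of units in each time step, and knows neither the random input nor the size of the network. We work in the class of *nonresonant* networks. If all units are driven, this class contains every admissible coupling matrix for all but countably many input sizes. Within this class we classify the networks whose recordings have the same law. The sequence of avalanche sizes, empty avalanches included, determines the number of units, the input probabilities and all couplings, up to relabeling and the choice of voltage scales and origins. A partial recording determines the upstream network up to finitely many further alternatives, and there are none if the graph has no bottleneck. For one recorded unit in a strongly 2-connected graph we list all alternatives. They exist only if another unit projects to the whole network, and they do occur on an open set of all-to-all networks. The proof reduces the probabilities of long recordings modulo large primes, which gives access to a dilated and reversed input process.

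## I. INTRODUCTION

Neural avalanches are usually described by counting [1]. Activity is pooled over cells or electrodes and each event is reduced to its size. The identity of the participating cells is discarded, and most cells are never recorded. Theory for such data has mainly aimed at collective quantities, for example the size distribution [2], the branching parameter [3] or the in-degree distribution [4]. Methods for inferring individual synapses use spikes that are assigned to cells, and they estimate connections between cells that have been recorded [5, 6].

The Eurich–Herrmann–Ernst (EHE) model [7] allows one to ask exactly how much is lost by counting. Schünemann, Ernst and Kesseböhmer [8] solved its forward problem for arbitrary non-negative couplings. They conjugated the dynamics to a random walk on a torus and computed the probability of every avalanche assembly. The size distribution consists of only $N+1$ probabilities, far too few to determine a coupling matrix. The torus, however, also governs the order in which sizes occur. This suggests an inverse problem: *does the sequence of avalanche sizes determine the network?*

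On the torus this is a problem of scenery reconstruction. Matzinger and Lember [9] and Finucane, Tamuz and Yaari [10] recover a function on a finite abelian group from its values along a random walk with distinct Fourier coefficients. Gross [11] extends this to tori for walks whose steps have a square-integrable density, apart from a possible atom at zero. In these works the group and the step law are known. Here the group, its dimension and the step law are unknown. The steps are also purely atomic, a case excluded in [11], and symmetric networks have repeated Fourier coefficients. The closest result with unknown parameters that we know is due to Graham and O'Bryant [12]. They recover the slopes in a sum of Beatty sequences, which corresponds to uncoupled units with deterministic input, and they obtain partial results for nested Beatty sequences.

In this paper we solve the inverse problem for all nonresonant EHE networks and all sets of recorded units. Up to labels and voltage scales, the law of a recording carries the same information as three objects: the period lattice of the torus, a vector of gains, and the input probabilities. We then determine how far these objects fix the couplings. For avalanche sizes they fix them completely. Under subsampling, different networks can produce identical recordings.

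Section II defines the model and the recordings. Section III states the classification, and Section IV translates it into conditions on the graph. Section V treats examples. The formal statements and their proofs are collected in the Appendix.

## II. MODEL STRUCTURE AND RECORDINGS

Unit $i\in[N]=\{1,\dots,N\}$ has a potential $u_i$ and a threshold $U_i$. In each time step, independently of the past, unit $j$ receives an input $u_0>0$ with probability $p_j$. A unit $j$ with $u_j\ge U_j$ fires. Its potential then drops by $U_j$, and each $u_i$ rises by $w_{ij}\ge0$. Firing continues until all units are below threshold, and the units that fired form the *assembly* of that time step. The graph $G(W)$ has an edge $j\to i$ when $w_{ij}>0$.

Let $L$ be the set of driven units, those with $p_j>0$, and let $\delta(I)$ be the indicator vector of a set $I$. Inequalities between vectors or matrices are meant entrywise. We put

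$$\Delta=\frac{\operatorname{diag}(U)-W}{u_0},\qquad \varepsilon=\Delta\mathbf 1,\qquad\text{and assume}\quad \varepsilon>\delta(L). \tag{1}$$

This is the condition used in [8] to make each unit fire at most once per avalanche, with the margin $u_0$ required only of driven units. As in [8], the initial state is uniform on the inhabited region $D$, which is recalled in Appendix A.

Fix a nonempty set $O\subseteq[N]$. The *recording* is the stationary sequence

$$Y_t=\text{number of units of }O\text{ that fire in step }t .$$

For $O=[N]$ it is the sequence of avalanche sizes, and for $|O|=1$ it is a spike train. Units without a path to $O$ have no influence on $Y$. We delete them and count their inputs as idle steps, of total probability $p_0$. A *recorded network* is thus a triple $(\Delta,p,O)$ in which every unit has a path to $O$.

Its *lattice*, *torus* and *gain vector* are

$$\mathbb L=\Delta\mathbb Z^N,\qquad \mathbb T=\mathbb R^N/\mathbb L,\qquad c=(\Delta^{-1})^{T}\delta(O).$$

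The gain $c_j$ is the long-run number of recorded spikes per input to unit $j$. The Neumann series for $\Delta^{-1}$ shows that $c>0$.

We call the network **nonresonant** if the following two conditions hold.

* **(R1)** The unit vectors $e_j$, $j\in L$, generate a dense subgroup of $\mathbb T$. Equivalently, for each $k\in\mathbb Z^N\setminus\{0\}$ some $j\in L$ has $k^T\Delta^{-1}e_j\notin\mathbb Z$.
* **(R2)** For $j\in L$, the number $u_0$ is not a rational linear combination of the entries in row $j$ of $\operatorname{diag}(U)-W$. Equivalently, no vector of $\mathbb L$ has a nonzero rational $j$-th coordinate.

Condition (R1) is the ergodicity criterion of [8]. If all units are driven, both conditions hold as soon as $u_0$ lies outside the rational span of the entries of $\operatorname{diag}(U)-W$. Indeed, a failure of (R1) would give $u_0k=(\operatorname{diag}(U)-W)^Tn$ for integer vectors $k\neq0$ and $n$. No genericity of the weights is needed in this case.

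For general $L$, take $U=\mathbf 1$, an irrational $u_0$, and a graph in which every unit can be reached from $L$. Then (R1) holds for almost all weights on this graph [8], and (R2) excludes only countably many hyperplanes.

Some ambiguities are unavoidable. We call two recorded networks **similar** if, after relabeling, they have the same $p$ and $O$, and $\Delta'=S\Delta$ for a positive diagonal matrix $S$ with $S_{jj}=1$ on $L$. Similar networks differ only in labels and in the scales and origins of the potentials, and they generate the same avalanches. Under the convention $U=\mathbf 1$ and $w_{jj}=0$, similarity reduces to relabeling, because then $w_{jk}=-\Delta_{jk}/\Delta_{jj}$ for $k\ne j$, and $u_0=1/\Delta_{jj}$ for $j\in L$.

## III. ANALYSIS OF THE RECORDED SEQUENCE

### A. A recording determines the lattice and the gains

We call two recorded networks **twins** if they have the same $p$, $\mathbb L$ and $c$. Their matrices are then two bases of one lattice. Every network is its own twin. Our first main result is the following (Theorem D.2).

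> *The recordings of two nonresonant networks, of any sizes, have the same law if and only if one network is similar to a twin of the other.*

Under (R1) the recording is ergodic, so almost every single infinite recording determines its law.

The lattice and the gains enter through the function

$$\varphi(x)=\min\{c\cdot(\lambda-x):\lambda\in\mathbb L,\ \lambda\ge x\} \tag{2}$$

on $\mathbb T$. In the coordinates $x=(u-U)/u_0$, it measures the gain-weighted distance of the network from threshold. If the vector $X_t$ counts the inputs received up to time $t$, then almost surely

$$Z_t:=Y_1+\dots+Y_t=c\cdot X_t+\varphi(x+X_t)-\varphi(x), \tag{3}$$

where the initial state $x$ is uniform on $\mathbb T$. Twins that start from the same point of $\mathbb T$ and receive the same inputs therefore produce the same recording.

### B. Separating the network from its hidden input

The converse is harder, because the bounded terms in Eq. (3) are masked by the unobserved random walk $c\cdot X_t$. We proceed in three steps.

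First, we weight the recording exponentially by the number of spikes in its past and future. This reveals the law of $\varphi$. Since $\mathbb P(\varphi<\eta)$ is proportional to $\eta^N$ for small $\eta$, we obtain $N$. We also obtain the law of a recording started with all units just below threshold.

Second, the probability of any finite recording from this start is a polynomial in $p$ with integer coefficients. Modulo a prime $q$, a block of $q^f$ independent inputs behaves like one input repeated $q^f$ times. By equidistribution of primes, these long steps approximate a continuous family of steps on the torus, including steps that undo earlier ones. Tijdeman's dilation lemma for tilings rests on the same congruence [13, 14]. Here we apply it to probabilities.

Third, we build loops from the new steps. A generic loop closes only if the hidden input repeats the same choices all the way round, and closure is visible as $\varphi=0$. This lets us follow individual inputs even when symmetry makes their statistics identical.

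## IV. GRAPH STRUCTURE AND UNIQUENESS

It remains to decide which bases of $\mathbb L$ belong to twins. Manjunath [15] studied the related question of which undirected graphs share a Laplacian lattice. The statements below concern weighted directed graphs with a prescribed gain vector, and they are proved in Theorems E.3 and E.4.

### A. Avalanche sizes determine the network

A *bottleneck* is a nonempty set $I$ of unrecorded units, together with a unit $j\notin I$, such that every edge leaving $I$ ends at $j$.

> *A recorded network has at most $N!$ twins, all with the same number of recorded units. If it has no bottleneck, it is its only twin.*

There is no bottleneck when $O=[N]$. This answers our question.

> ***Among nonresonant networks, the law of the sequence of avalanche sizes determines the network up to similarity, for every topology.***

In particular, the sizes in their temporal order determine all the assembly probabilities of [8], up to relabeling.

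Much less than a full recording can suffice. Call a graph *strongly 2-connected* if $N\ge3$ and the graph is strongly connected after the deletion of any one unit. Such a graph has no bottleneck when $|O|\ge2$, since $I$ can reach a recorded unit other than $j$ without passing through $j$. The pooled spikes of any two units then determine the whole network within the nonresonant class.

### B. A single unit can be confused with a hub

Let $O=\{i\}$ in a strongly 2-connected graph, and put $Q=\Delta-\varepsilon e_i^T$. This matrix is a graph Laplacian. Every other twin has the form

$$\Delta'=Q+\lambda e_k^T,\qquad O'=\{k\},\qquad k\ne i, \tag{4}$$

where

$$\lambda\in\mathbb L,\qquad c\cdot\lambda=1,\qquad \lambda>\delta(L),\qquad u_0\lambda_l\le w_{lk}\quad(l\ne k). \tag{5}$$

Every solution of (5) gives a twin, and there is at most one solution for each $k$. The conditions force $k$ to project to all other units. If no unit $k\neq i$ does so, one spike train determines the network within the nonresonant class.

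At the other extreme, suppose that $U_l-\sum_jw_{lj}<w_{lk}$ for all $l\ne k$. This describes an open set of all-to-all networks with weak dissipation. Then $\lambda=\varepsilon$ solves (5) for every $k$, so there are exactly $N$ twins. If all units are driven and have distinct gains, no two of these twins are similar.

## V. APPLICATION TO SIMPLE NETWORKS

In the first two examples $U=\mathbf 1$, the drive is uniform, all edges have weight $w$, and $u_0\notin\mathbb Q+\mathbb Qw$. These networks are nonresonant. Uniqueness is meant within the nonresonant class and up to similarity.

### A. Rings and periodic grids

The bidirectional ring with $N\ge4$ is strongly 2-connected, and none of its units projects to all others. The same holds for the periodic grids of [8] whenever their coupling is not all-to-all. The spike train of any one unit determines each of these networks.

### B. Homogeneous network

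Let $w_{ij}=w>0$ for all $i,j$, with $N\ge3$ and $O=\{i\}$. For $\lambda=\Delta n$ we have $u_0\lambda_l=n_l-w\sum_jn_j$ and $c\cdot\lambda=n_i$. Thus (5) forces $n_l=1$ for $l\ne k$ and $\sum_jn_j=\lceil1/w\rceil-1$. This vector solves (5) exactly when

$$u_0<1-w\left(\lceil 1/w\rceil-1\right).$$

In that case the spike train has exactly two explanations, since the choices of $k$ differ only by relabeling. Otherwise it has one.

For example, take $N=3$, $w=0.3$ and an irrational $u_0<0.1$. Unit 1 of the first network below and unit 2 of the second produce spike trains with the same law:

$$u_0\Delta=\begin{pmatrix}0.7&-0.3&-0.3\\-0.3&0.7&-0.3\\-0.3&-0.3&0.7\end{pmatrix},\qquad u_0\Delta'=\begin{pmatrix}0.6&-0.2&-0.3\\-0.4&0.8&-0.3\\-0.4&-0.2&0.7\end{pmatrix}.$$

### C. Feed-forward chains

A chain driven at its first unit computes nested floors, $n_j=\lfloor\alpha_jn_{j-1}\rfloor$ with $n_0=n$ and $0<\alpha_j<1$. Conjecture 1 of [12] states that the sequence $n\mapsto n_d$ determines $\alpha$, among vectors for which $1,\alpha_1,\alpha_1\alpha_2,\dots,\alpha_1\cdots\alpha_d$ are rationally independent. The cases $d=2,3$ are proved there by Rasmussen's method, which uses moments of the discrepancy in Eq. (6) below. The full law of this discrepancy, the analogue of $\varphi$, settles every $d$ by an elementary argument.

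Put $f_j=\alpha_jn_{j-1}-n_j$. Let $B$ have diagonal entries $1$, entries $B_{j,j-1}=-\alpha_j$, and zeros elsewhere. The vector $f$ represents $n\alpha_1e_1$ in the fundamental domain $[0,1)^d$ of $B\mathbb Z^d$. The entries of $B^{-1}\alpha_1e_1$ are the partial products of $\alpha$, so $f$ equidistributes by Weyl's theorem. Hence

$$n\alpha_1\cdots\alpha_d-n_d=\sum_{j=1}^df_j\,\alpha_{j+1}\cdots\alpha_d \tag{6}$$

has the limit law of a sum of independent uniform variables of widths $1>\alpha_d>\alpha_{d-1}\alpha_d>\cdots$. The first positive zero of its Fourier transform gives the largest width. Dividing out that factor and repeating gives all widths. Together with the slope $\lim n_d/n$, they determine $\alpha$.

## VI. DISCUSSION

*Role of timing.* The sequence $Y$ includes empty avalanches. Some timing information is necessary, since all nonempty avalanches of an uncoupled network have size one. The input clock itself need not be visible. Suppose that inputs arrive at Poisson times and only the recorded spikes are seen. By adding idle steps, we can give any two networks the same total rate $\rho$. For $t_1<\dots<t_r$, the joint probabilities of the cumulative counts at these times, multiplied by $e^{\rho t_r}$, are power series in the time increments. Their coefficients give the discrete-time probabilities, so the classification still applies.

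*Resonances.* Neither (R1) nor (R2) can be omitted from the classification (Appendix F). The counterexamples use partial recordings, and we do not know whether (R2) is needed when $O=[N]$. The number of upstream units is determined under (R1) alone.

*Limits of the results.* We have identified networks from exact laws. The proof uses rare events and congruences, and it gives no bound on the amount of data required. We also do not claim that the bound $N!$ is sharp. The twins, in contrast, are an obstruction for every method. They remain indistinguishable even when the input sequence is known.

## APPENDIX

Section A derives Eq. (3). Sections B to D carry out the three steps of Section III B. Section E determines the twins, and Section F treats resonances. We put $e_0=0$, $c_0=0$ and $J=\{j\in\{0,\dots,N\}:p_j>0\}$. Objects belonging to a second network are marked with a prime.

### A. General properties of the recording

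For every vector $a$,

$$(\Delta a)_l=\varepsilon_la_l+\sum_{k\ne l}|\Delta_{lk}|\,(a_l-a_k). \tag{7}$$

Evaluating this at a minimal entry of $a$ shows that $\Delta a>0$ implies $a>0$.

In the coordinates $x=(u-U)/u_0$, the inhabited region of [8] is

$$D=\{x<0:\ \text{no nonempty } I \text{ has } x_l<-(\Delta\delta(I))_l\text{ for all }l\in I\}.$$

The next lemma expresses the torus representation of [8] through the least action principle for abelian sandpiles [16–18]. We include its short proof.

**Lemma A.1.** *For $x\in\mathbb R^N$, the set $\{n\in\mathbb Z^N:\Delta n>x\}$ has a least element $n(x)$. The region $D$ equals $\{x:n(x)=0\}$ and is a fundamental domain of $\mathbb L$. Starting from $x\in D$, the vector of spike counts up to time $t$ is $n(x+X_t)$.*

*Proof.* The set contains large multiples of $\mathbf 1$ and is bounded below by $\Delta^{-1}x$. It is closed under entrywise minima because the off-diagonal entries of $\Delta$ are non-positive. So $n(x)$ exists. Since $n(x+\Delta k)=n(x)+k$ for $k\in\mathbb Z^N$, the set $\{n(x)=0\}$ is a fundamental domain.

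Both $D$ and this set lie in $\{x<0\}$, where $n(x)\le0$. If a set $I$ excludes $x<0$ from $D$, then $-\Delta\delta(I)>x$, so $n(x)\ne0$. Conversely, suppose that $n(x)\ne0$, and let $I$ be the set of its minimal entries. By (7), $x_l<(\Delta n(x))_l\le-(\Delta\delta(I))_l$ for $l\in I$, so $x\notin D$.

Finally, let $y=x+e_j$ with $x\in D$, and let $a$ count the spikes fired so far in the avalanche. Initially $a=0\le n(y)$. If $a\le n(y)$ and $a_l=n(y)_l$, then $(y-\Delta a)_l\le(y-\Delta n(y))_l<0$, so $l$ cannot fire. Thus $a\le n(y)$ throughout. At termination $\Delta a>y$, and so $a=n(y)$. The new state lies in $D$, and induction on $t$ completes the proof. ∎

Put

$$H(x)=c\cdot x+\varphi(x)=\min\{c\cdot\lambda:\lambda\in\mathbb L,\ \lambda\ge x\}.$$

This function is integer-valued, because $c\cdot\Delta n=\delta(O)\cdot n$. Outside the countably many hyperplanes $\{x_l=\lambda_l\}$, $\lambda\in\mathbb L$, it equals $\delta(O)\cdot n(x)$. Hence $Z_t=H(x+X_t)-H(x)$ almost surely, which is Eq. (3).

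**Lemma A.2.** *The function $\varphi$ is bounded, vanishes exactly on $\mathbb L$, and has the following properties.*

1. *For small $\eta>0$, the set $\{\varphi<\eta\}\subset\mathbb T$ is the injective image of the simplex $\Sigma_\eta=\{x\le0:-c\cdot x<\eta\}$. Its Haar measure is $\eta^N/(N!\,\det\Delta\prod_{j\in[N]}c_j)$.*
2. *For each $y$, we have $H(y+x)=H(y)$ for all sufficiently small $x\le0$.*
3. *If $\varphi(\cdot+y)=\varphi$ almost everywhere, then $y\in\mathbb L$.*
4. *For any affine map $A:\mathbb R^d\to\mathbb R^N$, the function $\varphi\circ A$ is continuous almost everywhere.*

*Proof.* Every ball of a sufficiently large fixed radius meets $\mathbb L$, so $\varphi$ is bounded. Its zero set is $\mathbb L$ because $c>0$. By definition, $\varphi(x)<\eta$ means $x\in\mathbb L+\Sigma_\eta$, which gives (1). These sets have positive measure and shrink to $0\in\mathbb T$, which gives (3).

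For $x$ in a bounded set, only finitely many $\lambda$ compete in the minimum (2). The truth value of each inequality $\lambda_l\ge x_l$ is unchanged by a small enough decrease of $x_l$, and this gives property (2). After composition with $A$, that truth value is either constant or locally constant off a hyperplane, and this gives (4). ∎

### B. Starting the network at threshold

**Proposition B.1.** *Suppose that two networks satisfy (R1) and that their recordings have the same law. Then $N=N'$, and the processes $(H(X_t))_{t\ge0}$ and $(H'(X'_t))_{t\ge0}$ have the same law.*

*Proof.* We show that these objects are determined by the law of $Y$. By (3), so is

$$\kappa(\theta)=\sum_{j\in J}p_je^{\theta c_j}=\lim_{t\to\infty}\left(\mathbb E\,e^{\theta Z_t}\right)^{1/t},\qquad\theta\in\mathbb R .$$

On $L^2(\mathbb T)$ define

$$P_\theta f(x)=\kappa(\theta)^{-1}\sum_{j\in J}p_je^{\theta c_j}f(x+e_j).$$

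Each character $\chi$ is an eigenfunction, and its eigenvalue is a convex combination of the numbers $\chi(e_j)$ with positive weights. By (R1), the eigenvalue equals $1$ only for the trivial character. The Cesàro means of $P_\theta^sf$ and of $(P_\theta^*)^sf$ therefore converge in $L^2$ to $\int f$. For $\theta=0$ this also shows that the state process, and hence the recording, is ergodic.

Extend the stationary process $x_t=x+X_t\in\mathbb T$ to negative times. Let $V$ be a bounded function of $Y_1,\dots,Y_t$. By (3) and the independence of the inputs,

$$\frac{\mathbb E\big[e^{\theta(Z_0-Z_{-r})}\,V\,e^{\vartheta(Z_{t+s}-Z_t)}\big]}{\kappa(\theta)^r\kappa(\vartheta)^s}
=\mathbb E\Big[\big((P_\theta^*)^re^{-\theta\varphi}\big)(x_0)\;e^{\theta\varphi(x_0)}\,V\,e^{-\vartheta\varphi(x_t)}\,\big(P_\vartheta^se^{\vartheta\varphi}\big)(x_t)\Big].$$

Take Cesàro limits in $r$ and $s$. With $\Psi(\theta)=\int e^{\theta\varphi}$, we find that the law of $Y$ determines

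$$\Psi(-\theta)\,\Psi(\vartheta)\;\mathbb E\big[e^{\theta\varphi(x_0)}\,V\,e^{-\vartheta\varphi(x_t)}\big]. \tag{8}$$

For $t=0$ and $V=1$ this is $\Psi(-\theta)\Psi(\vartheta)\Psi(\theta-\vartheta)$. We argue as in Kotlarski's lemma [19]. Applying $\partial_\theta\partial_\vartheta$ to the logarithm yields the second derivative of $\log\Psi$. This determines the law of $\varphi$ up to a shift. The shift is fixed by $\operatorname{ess\,inf}\varphi=0$, and Lemma A.2(1) then gives $N$.

Since $\Psi$ is now known, (8) with $\vartheta=0$ determines the joint law of $\varphi(x_0)$ and $Y_1,\dots,Y_t$. Condition on $\varphi(x_0)<\eta$. For fixed $t$ and small $\eta$, parts (1) and (2) of Lemma A.2 give $Z_s=H(X_s)$ for all $s\le t$. ∎

### C. Dilation of the input

We keep the assumptions of Proposition B.1 and collect the steps of both networks in one group element,

$$g=\big((e_j)_{j\in J},(e_k)_{k\in J'}\big)\in\mathbb T^J\times(\mathbb T')^{J'}.$$

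Let $K$ be the closure of $\mathbb Zg$. Its identity component $K_0$ is a torus of some finite index $m$, so $mg\in K_0$. The components of $b\in K$ are written $b_j\in\mathbb T$ and $b'_k\in\mathbb T'$.

If a word $(j_1,\dots,j_r)$ contains every letter of $J$, then

$$K_0^r\to\mathbb T,\qquad (y^1,\dots,y^r)\mapsto\sum_sy^s_{j_s}\qquad\text{is onto.} \tag{9}$$

Indeed, the image is a closed subgroup containing every $me_j$. By (R1) it contains $m\mathbb T=\mathbb T$.

We use the theorem of Vinogradov and Rhin [20]: *if a real polynomial has an irrational coefficient other than its constant term, then its values at the primes are uniformly distributed modulo one.*

**Lemma C.1.** *Let $f,r\ge1$ be integers. As $q$ runs through the primes with $q\equiv1\pmod m$, the points $(q^fg,q^{2f}g,\dots,q^{rf}g)$ equidistribute in $(g+K_0)^r$.*

*Proof.* The points lie in this coset. Let $(\chi_1,\dots,\chi_r)$ be a character of $K^r$ that is nontrivial on $K_0^r$, and write $\chi_s(g)=e^{2\pi i\theta_s}$. If $\theta_s$ is rational, then $\chi_s$ has finite image and is trivial on $K_0$. So some $\theta_s$ is irrational. For each integer $a$, the average over primes of $\exp\big(2\pi i(aq/m+\sum_s\theta_sq^{sf})\big)$ therefore tends to zero.

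The indicator of $q\equiv1\pmod m$ is a linear combination of the functions $e^{2\pi iaq/m}$, and these primes have positive density among all primes. Weyl's criterion now applies. ∎

A *schedule* is an element $\mathbf b=(b^1,\dots,b^r)$ of $(g+K_0)^r$. The *trace* of a word $\mathbf j\in J^r$ from the starting point $x\in\mathbb T$ is

$$\operatorname{tr}(x,\mathbf b,\mathbf j)=\Big(c_{j_s},\ \varphi\big(x+b^1_{j_1}+\dots+b^s_{j_s}\big)\Big)_{s=1}^r .$$

Let $\nu_{\mathbf b}$ be the law of $\operatorname{tr}(0,\mathbf b,\mathbf j)$ when the letters are independent with law $p$. Define $\nu'_{\mathbf b}$ in the same way for the second network.

**Proposition C.2.** *We have $\nu_{\mathbf b}=\nu'_{\mathbf b}$ for every schedule $\mathbf b$.*

*Proof.* Call $\mathbf b$ regular if the traces from $0$ of all words of length $r$, in both networks, are continuous at $\mathbf b$. By Lemma A.2(4), applied in linear coordinates on $K_0^r$, almost every schedule is regular. Steps 1 to 3 treat regular schedules.

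*Step 1: passage to a number field.* Suppose that $d=\nu_{\mathbf b}(\{v\})-\nu'_{\mathbf b}(\{v\})\ne0$ for some trace $v$. Explicitly,

$$d=\sum_{\mathbf j\text{ with trace }v}\ \prod_sp_{j_s}\;-\sum_{\mathbf k\text{ with trace }v}\ \prod_sp'_{k_s}.$$

The algebra $\mathbb Q[p,p',1/d]\subset\mathbb R$ is finitely generated. By Hilbert's Nullstellensatz, its quotient by a maximal ideal is a number field $F$. We denote images in $F$ by bars, so that $\bar d\ne0$. Put $f=[F:\mathbb Q]!$.

For every sufficiently large prime $q$ and every prime ideal $\mathfrak q$ above it, all $\bar p_j$ and $\bar p'_k$ are integral at $\mathfrak q$, and $\bar d\not\equiv0\pmod{\mathfrak q}$. The degree of the residue field divides $f$, so $z^{q^f}=z$ in that field.

*Step 2: traces are encoded by integers.* Put $n_s=q^{sf}$. By Lemma C.1, we can let $q\to\infty$ along primes for which $(n_sg)_s\to\mathbf b$. To each word attach the integer vector with entries

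$$H(n_1e_{j_1}+\dots+n_se_{j_s})=\sum_{\sigma\le s}n_\sigma c_{j_\sigma}+\varphi\big(b^1_{j_1}+\dots+b^s_{j_s}\big)+o(1),\qquad 1\le s\le r, \tag{10}$$

and do the same in the second network.

For large $q$, two words from either network have the same vector (10) if and only if they have the same trace. To see this, distinguish three cases.

* If their gains first differ at position $s$, the $s$-th entries differ by an amount tending to infinity.
* If their gains agree but a value of $\varphi$ differs, the corresponding entries differ by a nonzero constant plus $o(1)$.
* If their traces agree, the entries are integers that differ by $o(1)$, so they are equal.

Let $h$ be the common vector of the words with trace $v$.

*Step 3: reduction modulo $\mathfrak q$.* Put $t_s=n_1+\dots+n_s$. By Proposition B.1, the event $\{H(X_{t_s})=h_s\text{ for all }s\}$ has the same probability in both networks. This event depends only on the input counts in the $r$ blocks. Its probability is therefore a sum of selected coefficients of the polynomial

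$$\prod_{s=1}^r\Big(\sum_{j\in J}p_j\,\xi_{s,j}\Big)^{n_s}$$

in the variables $\xi_{s,j}$. The equality of the two probabilities is a polynomial relation in $p$ and $p'$ with integer coefficients, so it holds for $\bar p$ and $\bar p'$ as well.

Modulo $\mathfrak q$, the product becomes $\prod_s\sum_j\bar p_j\,\xi_{s,j}^{n_s}$. The surviving monomials correspond to inputs that are constant on each block, that is, to words of length $r$. By Step 2, the selected words are exactly those with trace $v$. The relation thus reduces to $\bar d\equiv0\pmod{\mathfrak q}$, a contradiction.

*Step 4: all schedules.* Prefix $\mathbf b$ with $\ell$ independent uniform elements of $g+K_0$. For almost every $\mathbf b$ and all $\ell$, the extended schedule is almost surely regular. Average the resulting equality over the prefix, and keep only the $\ell$-th value of $\varphi$ and the last $r$ entries of the trace.

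By (9), the position after $\ell$ steps is uniform on $\mathbb T$, given any first $\ell$ letters that exhaust $J$. The probability that they exhaust $J$ tends to one, and the same holds in the second network. Hence, for uniform $x$, the pair

$$\big(\varphi(x),\ \operatorname{tr}(x,\mathbf b,\mathbf j)\big)$$

has the same law in both networks for almost every $\mathbf b$. Translation is continuous in $L^1(\mathbb T)$, so this law depends weakly continuously on $\mathbf b$. The equality therefore holds for every $\mathbf b$.

Finally, condition on $\varphi(x)<\eta$ and let $\eta\to0$. By parts (1) and (2) of Lemma A.2, the conditional laws of the trace converge to $\nu_{\mathbf b}$ and $\nu'_{\mathbf b}$. ∎

### D. Reconstruction of the lattice

For a word $\mathbf j\in J^r$, put $\Phi_{\mathbf j}(y)=\varphi\big(\sum_sy^s_{j_s}\big)$ for $y\in K_0^r$. The *profile* of $\mathbf j$ consists of its gain sequence $(c_{j_s})_s$ and the function $\Phi_{\mathbf j}$ modulo null sets. Its *weight* is $p(\mathbf j)=\prod_sp_{j_s}$. The same definitions apply to words of the second network.

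**Lemma D.1.** *Suppose that two nonresonant networks have recordings with the same law. Then for every $\mathbf j\in J^r$ there is a word $\mathbf k\in(J')^r$ with the same profile and the same weight.*

*Proof.* For $\alpha\ge1$ and $1\le s\le r$, choose independent uniform points $y^{\alpha,s}\in\alpha g+K_0$. Given a multiple $R$ of $m$, keep the points with $\alpha<R$ and set $y^{0,s}=y^{R,s}=0$. The increments

$$b^{\alpha,s}=y^{\alpha,s}-y^{\alpha-1,s},\qquad1\le\alpha\le R,\quad1\le s\le r,$$

taken in lexicographic order, form a schedule. A word $(j_{\alpha,s})$ started from $0$ ends at

$$\sum_{s=1}^r\sum_{\alpha=1}^{R-1}\Big(y^{\alpha,s}_{j_{\alpha,s}}-y^{\alpha,s}_{j_{\alpha+1,s}}\Big). \tag{11}$$

For distinct $j,l\in J$, condition (R2) gives $m(e_j-e_l)\notin\mathbb L$. The homomorphism $y\mapsto y_j-y_l$ is therefore nontrivial on the connected group $K_0$. So every summand of (11) with two different letters has a law without atoms, and the summands are independent.

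It follows that almost surely, for all $R$, the sum (11) vanishes exactly when the word is the $R$-fold repetition of some $\mathbf j\in J^r$. The same holds in the second network. These words can be recognized from their traces, because their last value of $\varphi$ is zero.

The repetition of $\mathbf j$ has probability $p(\mathbf j)^R$. Its trace contains the gain sequence of $\mathbf j$. It also contains the values of $\Phi_{\mathbf j}$ at the points $(y^{\alpha,s})_s$ with $\alpha=m,2m,\dots,R-m$, which are independent and uniform in $K_0^r$. There are only finitely many profiles of length $r$. Almost surely, for all large $R$, these data therefore agree for two words from either network if and only if their profiles agree.

Fix such a realization. For each profile, Proposition C.2 gives

$$\sum_{\mathbf j\text{ with this profile}}p(\mathbf j)^R=\sum_{\mathbf k\text{ with this profile}}p'(\mathbf k)^R$$

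for all large multiples $R$ of $m$. Comparing the largest terms successively shows that the two multisets of weights coincide. ∎

**Theorem D.2.** *The recordings of two nonresonant networks have the same law if and only if one network is similar to a twin of the other.*

*Proof.* Sufficiency follows from Eq. (3). For necessity, we know from Proposition B.1 that $N=N'$.

Choose positive integers $\mu_j$, $j\in J$, such that

$$\prod_{j\in J}p_j^{\mu_j}\ne\prod_{j\in J}\big(p'_{\pi(j)}\big)^{\mu_j} \tag{12}$$

for every map $\pi:J\to J'$ with $p'_{\pi(j)}\neq p_j$ for some $j$. This is possible because only finitely many hyperplanes have to be avoided. Let $\mathbf j$ be a word containing each letter $j$ exactly $\mu_j$ times, and let $\mathbf k$ be given by Lemma D.1. Consider the closed connected subgroup

$$\Gamma=\Big\{\Big(\sum_sy^s_{j_s},\ \sum_s(y^s)'_{k_s}\Big):y\in K_0^r\Big\}\subseteq\mathbb T\times\mathbb T'.$$

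By (9) it projects onto $\mathbb T$. Since the profiles agree, $\varphi(z)=\varphi'(z')$ for Haar-almost every $(z,z')\in\Gamma$.

If $(z,0)\in\Gamma$, translation by this element shows that $\varphi(\cdot+z)=\varphi$ almost everywhere. Then $z=0$ by Lemma A.2(3). So the projection $\Gamma\to\mathbb T'$ is injective. It is also onto, because $\dim\Gamma\ge N=N'$. The same argument with the two networks exchanged now shows that $\Gamma\to\mathbb T$ is injective.

Thus $\Gamma$ is the graph of an isomorphism of tori. This isomorphism lifts to an invertible linear map $S$ with

$$S\mathbb L=\mathbb L',\qquad\varphi'\circ S=\varphi\quad\text{almost everywhere.}$$

For small $\eta$, Lemma A.2(1) shows that $S$ maps the closure of $\Sigma_\eta$ onto the closure of $\Sigma'_\eta$. It therefore matches their nonzero vertices, which are the points $-(\eta/c_j)e_j$ and $-(\eta/c'_l)e_l$. After relabeling the second network, we have $S=\operatorname{diag}(c_j/c'_j)$.

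Taking $y^s=mg$ and all other components zero gives

$$m\,(Se_{j_s}-e_{k_s})\in\mathbb L'.$$

Since $c_{j_s}=c'_{k_s}$, we have $j_s=0$ exactly when $k_s=0$. If $j_s$ and $k_s$ were different units, this lattice vector would have the coordinate $-m$ at the driven unit $k_s$, contradicting (R2). Hence $k_s=j_s$ for all $s$.

It follows that $J\subseteq J'$, and that $c_j=c_j'$ and $S_{jj}=1$ for $j\in L$. The weights of $\mathbf j$ and $\mathbf k$ are equal, so (12) gives $p_j=p'_j$ on $J$. These probabilities sum to one, and so $p=p'$.

The network $(S^{-1}\Delta',p,O')$ is similar to the second network. It has lattice $\mathbb L$ and gain vector $Sc'=c$, so it is a twin of the first. ∎

### E. Twins and graph topology

In Lemmas E.1 and E.2, the matrices $\Delta$ and $\Delta'$ have non-positive off-diagonal entries and positive row sums.

**Lemma E.1.** *Let $a\in\mathbb Z^N$ satisfy $(\Delta a)_l\le0$ for all $l\ne j$. Then either $a\le0$, or $(\Delta a)_j\ge\Delta_{jj}$ with equality only if $a\le e_j$.*

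*Proof.* Suppose that $\max a>0$. By (7), $\Delta a$ is positive at every maximal entry of $a$, so $j$ is the only one. Thus $a_j\ge1$ and $a_j-a_k\ge1$ for $k\ne j$, and (7) gives $(\Delta a)_j\ge\Delta_{jj}$. Equality forces $a_j=1$, and hence $a\le e_j$. ∎

**Lemma E.2.** *If $\Delta\ne\Delta'$ generate the same lattice, then $A=\Delta^{-1}\Delta'$ has a column that is $\le0$.*

*Proof.* Suppose not. Then Lemma E.1 gives $\Delta'_{jj}\ge\Delta_{jj}$ for all $j$. Apply Lemma E.1 to $\Delta'$ and the columns of $A^{-1}$. Since $\Delta'A^{-1}=\Delta$, either alternative gives $A^{-1}e_j\le e_j$. On the other hand, $\Delta'A^{-1}\mathbf 1=\varepsilon>0$, so the integer vector $A^{-1}\mathbf 1$ is at least $\mathbf 1$. Together these inequalities force $A^{-1}$ to be the identity, a contradiction. ∎

**Theorem E.3.** *A recorded network has at most $N!$ twins, and each has $|O'|=|O|$. If the network has no bottleneck, it is its only twin.*

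*Proof.* Every positive lattice vector is $\Delta n$ with $n\ge\mathbf 1$. Hence $|O|=\min\{c\cdot\lambda:\lambda\in\mathbb L,\ \lambda>0\}$, and this number is shared by all twins. A twin is determined by its matrix, since $\delta(O')=\Delta'^Tc$.

For the bound we use a reverse lexicographic order, as in the theory of sandpile ideals [21]. Given a twin, list its units by decreasing graph distance to $O'$. Each unrecorded unit then has an edge to a later unit. Write $x\succ0$ if $c\cdot x>0$, or if $c\cdot x=0$ and the last nonzero coordinate of $x$ in the list is negative. This defines a total order on $\mathbb R^N$ that is compatible with addition, and every column of the twin is $\succ0$.

If two different twins received the same list, Lemma E.2 would express a column of one as a non-positive integer combination of columns of the other. This contradicts the positivity of all these columns. So there are at most $N!$ twins.

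Now let $\Delta'\ne\Delta$ be a twin. By Lemma E.2 there is a column $a=Ae_j\le0$. Let $I\neq\emptyset$ be its support. Since $\delta(O)\cdot a=c\cdot\Delta'e_j\ge0$, the set $I$ is disjoint from $O$. For $l\notin I\cup\{j\}$ we have

$$0\ge\Delta'_{lj}=\sum_{k\in I}|\Delta_{lk}|\,|a_k|,$$

so no edge leads from $I$ to $l$. As $I$ has a path to $O$, we must have $j\notin I$. Thus $(I,j)$ is a bottleneck. ∎

**Theorem E.4.** *Let $O=\{i\}$ and let $G(W)$ be strongly 2-connected. The twins other than the network itself are exactly those given by (4) and (5), and there is at most one for each $k\ne i$.*

*Proof.* The matrix $Q=\Delta-\varepsilon e_i^T$ has columns in $\mathbb L$, non-positive off-diagonal entries and rank $N-1$. It satisfies $Q\mathbf 1=0$ and $c^TQ=0$.

Let $\Delta'\ne\Delta$ be a twin, with $O'=\{k\}$. By the previous proof, every non-positive column $a=Ae_j$ yields a bottleneck $(I,j)$, where $I$ is the support of $a$. Strong 2-connectivity forces $j=i$ and $I=[N]\setminus\{i\}$. So column $i$ is the only non-positive column of $A$. Since $c\cdot\Delta'e_i=a_i=0$, we have $k\ne i$. Moreover,

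$$\Delta'_{ii}=\sum_{l\ne i}|\Delta_{il}|\,|a_l|\ge Q_{ii},\qquad\Delta'_{ll}\ge\Delta_{ll}=Q_{ll}\quad(l\ne i),$$

where the second inequality comes from Lemma E.1.

Apply Lemma E.1 to $\Delta'$ and the columns of the integer matrix $B=\Delta'^{-1}Q$. This gives $Be_l\le e_l$ for all $l$. We also have $B\mathbf 1=0$ and $e_k^TB=c^TQ=0$, and $B$ has rank $N-1$. Each row $l\ne k$ is therefore nonzero and equals $e_l^T-e_{\sigma(l)}^T$ for some $\sigma(l)\ne l$. These rows are linearly independent, so $\sigma$ has no cycle and every $\sigma$-orbit ends at $k$.

For $j\ne k$, let $T_j$ be the set of units whose orbit contains $j$, including $j$ itself. Then $B\delta(T_j)=e_j$, and so $\Delta'e_j=Q\delta(T_j)$. For $l\in T_j\setminus\{j\}$ this gives

$$0\ge\Delta'_{lj}=\sum_{n\notin T_j}|Q_{ln}|\ge\sum_{n\notin T_j}|\Delta_{ln}|.$$

Thus no edge enters $T_j\setminus\{j\}$ from outside $T_j$. But $k\notin T_j$, and the graph without $j$ is strongly connected. Hence $T_j=\{j\}$.

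So $\Delta'$ agrees with $Q$ outside column $k$, which is (4) with $\lambda=\Delta'\mathbf 1\in\mathbb L$. The other conditions in (5) express $|O'|=1$, assumption (1), and the signs in column $k$.

Conversely, let $\lambda$ satisfy (5). The matrix (4) has the required signs and row sums, and $c^T\Delta'=e_k^T$. Its columns $j\ne k$ generate $Q\mathbb Z^N=\mathbb L\cap c^\perp$. Its remaining column lies in $\mathbb L$ and has scalar product $1$ with $c$. Since $c\cdot\mathbb L=\mathbb Z$, the columns generate $\mathbb L$, and we obtain a twin.

For two twins with the same $k$, the transition matrix has columns $e_j$ for $j\ne k$, and its $(k,k)$ entry is $1$. It has no non-positive column, so the twins coincide by Lemma E.2. ∎

### F. Resonant networks

*Omitting (R1).* Let $d>1$ be irrational and $\Delta=\left(\begin{smallmatrix}d&0\\-1&2\end{smallmatrix}\right)$. Drive only unit 1 and record unit 2. Unit 2 fires on every second spike of unit 1, with uniform phase. Its recording has the same law as that of a single unit with $\Delta'=(2d)$. Both networks satisfy (R2), but their sizes differ.

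*Omitting (R2).* Let $4<\alpha<5$ and $0<\beta<1$, with $1,\alpha,\beta$ rationally independent. Take $p_1=p_2=\tfrac12$ and

$$\Delta=\begin{pmatrix}\alpha&-2\\-\beta&2\end{pmatrix},\quad O=\{1\},\qquad\qquad\Delta'=\begin{pmatrix}2&\alpha-5\\-2&5-\beta\end{pmatrix},\quad O'=\{2\}.$$

Both networks satisfy (1). They also satisfy (R1), since neither $\Delta^T$ nor $\Delta'^T$ maps a nonzero integer vector to an integer vector. Put $\tau=(1,-1)$, $v=(\alpha,-\beta)$ and $\gamma=\alpha-\beta>3$. Then

$$c=c'=\mathbf 1/\gamma,\qquad\mathbb L=2\mathbb Z\tau+\mathbb Zv,\qquad\mathbb L'=2\mathbb Z\tau+\mathbb Z(v+\tau).$$

The lattice $\mathbb L'$ contains neither $v$ nor its relabeling $v-(\alpha+\beta)\tau$. So neither network is similar to a twin of the other.

Nevertheless the recordings have the same law. For an integer $k$, we have $H(x)\le k$ exactly when $x\le kv+2n\tau$ for some integer $n$. This fails if $x_1+x_2>k\gamma$ and holds if $x_1+x_2\le k\gamma-2$. The same is true of $H'$ with $v+\tau$ in place of $v$. Both functions thus take one of the values $k(x)$ and $k(x)+1$, where $k(x)=\lceil(x_1+x_2)/\gamma\rceil$, and

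$$H'(x)=H\big(x+k(x)\tau\big).$$

Choose the initial state uniformly in the strip $\{0\le x_1+x_2<\gamma\}$ modulo $2\tau$, which is a fundamental domain for both lattices. Condition on its class modulo $\tau$. Then $x+X_t$ is determined modulo $\tau$, and so is $k(x+X_t)$. The choices between the two lifts modulo $2\tau$, for $t=0,1,2,\dots$, are independent fair bits. Adding $k(x+X_t)\tau$ flips a fixed set of these bits and preserves their law. Hence $(H(x+X_t))_t$ and $(H'(x+X_t))_t$ have the same law.

### G. List of notation

| Symbol | Meaning |
|---|---|
| $\Delta$, $\varepsilon$ | $(\operatorname{diag}(U)-W)/u_0$ and its row sums |
| $L$, $O$, $J$ | driven units, recorded units, input letters |
| $\mathbb L$, $\mathbb T$, $c$ | lattice, torus, gain vector |
| $X_t$, $Y_t$, $Z_t$ | input counts, recording, cumulative recording |
| $\varphi$, $H$ | weighted distance from threshold, and $c\cdot x+\varphi(x)$ |
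| $g$, $K_0$, $m$ | joint step vector, identity component of the closure of $\mathbb Zg$, and its index |
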